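# Effective doses and saturation of the control in a multi-species Cahn–Hilliard–Keller–Segel tumor growth model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-dimensional tumor growth model of Colli, Gilardi, Signori and Sprekels, in which a nonnegative control is a source in a chemotaxis equation with logistic growth. We ask what a control can do to the tumor if its size is unrestricted but its support is small. For sufficiently regular initial data, we prove three results.

First, a control supported in a set of small parabolic capacity changes the tumor phase by at most a constant times this capacity. The tracking cost can be lowered by an amount of the same order if the adjoint variable is uniformly negative on the set. Second, a dose $M$ injected into an interior parabolic ball of radius $\varepsilon$, with bounded peak-to-mean ratio, acts to leading order as a point source of strength $M\gamma/(M+\gamma)$ in the linearized system, where $\gamma=4\pi/|\ln\varepsilon|$. This holds uniformly in $M>0$. Third, if well-separated injection sites have asymptotic density $u_{\max}/\gamma$, the limits of the tumor evolutions produced by arbitrary doses are exactly those produced by the controls $0\le u\le u_{\max}$.

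**AMS (MOS) Subject Classification:** 35K55, 35B27, 35Q92, 49J45, 92C17.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a smooth bounded domain, let $T>0$, and put $Q:=\Omega\times(0,T)$. We study the response of the following system to large and concentrated controls $u\ge0$:

$$\partial_t\varphi-\Delta\mu+\chi_\varphi\Delta n=-m\varphi+\mathfrak h(\varphi),\qquad \mu=-\Delta\varphi+F'(\varphi),\tag{1.1}$$

$$\partial_ta-\Delta a+\chi\operatorname{div}(a\nabla\sigma)=a-a^2+u,\tag{1.2}$$

$$\partial_tn-\Delta n=(\chi_\varphi+c_\varphi)\varphi+c_nn+c_\sigma\sigma+c_0,\tag{1.3}$$

$$\partial_t\sigma-\Delta\sigma=1-\sigma+a(\chi-\sigma).\tag{1.4}$$

The equations hold in $Q$, all unknowns satisfy homogeneous Neumann conditions, and $(\varphi,a,n,\sigma)(0)=(\varphi_0,a_0,n_0,\sigma_0)$. Here $\varphi$ is the tumor phase, $\mu$ its chemical potential, $a$ the new vasculature, $n$ a nutrient and $\sigma$ an angiogenic signal. The function $F$ is a double-well potential.

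The model belongs to the class analyzed in [1]. We take it from the variational formulation in [5], where $\chi$ is called $\chi_a$. That paper proves well-posedness and derives optimality conditions for controls in

$$\mathcal U_{\rm ad}:=\{u\in L^\infty(Q):0\le u\le u_{\max}\}.\tag{1.5}$$

Its cost is a quadratic penalty on $u$ plus the tracking term

$$\mathcal J(u):=\frac{b_1}2\int_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2 .\tag{1.6}$$

The estimates of [5] depend on $u_{\max}$. We drop this bound and prescribe only where and when the control acts. *How much can an unlimited dose achieve from a small set?* The question is delicate for this model because $u$ enters the equation that contains $-a^2$. Under the scaling

$$(a,\sigma,u)\mapsto(\lambda^2a,\sigma,\lambda^4u)(\lambda x,\lambda^2t),$$

diffusion, chemotaxis, the term $a^2$ and the term $a(\chi-\sigma)$ all keep their relative size. In two dimensions the dose $\int u$ is invariant too.

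We show that the answer is given by a parabolic capacity, and that a small injection obeys a Michaelis–Menten law with an explicit constant. For many injections, the constraint in (1.5) appears in the limit without having been imposed.

The closest earlier results concern the scalar equation $\partial_ta-\Delta a+a^2=0$. Brezis and Friedman [3] showed that in the plane it has no solution starting from a Dirac mass. Baras and Pierre [2] described its removable sets by a capacity, and two-sided capacity estimates are due to Delmas and Dhersin [7] and to Marcus and Véron [13]. The logarithmic loss of mass is known for this equation from large-time asymptotics [8] and from planar super-Brownian motion [11]. For elliptic equations, the loss of part of a concentrating source is the subject of the theory of reduced limits [12], which was applied to control in [14]. Our limit of many sites is in the spirit of [4]. For logistic Keller–Segel systems, the smoothing of singular initial data is treated in [10, 16].

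We know of no previous capacity estimate or dose–response law for a chemotaxis system. The pair (1.2), (1.4) has no comparison principle, so the scalar results cannot be transferred to it. We also know of no scalar counterpart of the explicit limit problem (2.7) below. We borrow the use of powers of cutoff functions from [2]. The functional in Lemma 5.2 combines Moser's logarithmic test function with a signal-dependent weight, a device familiar from consumption models [15].

Section 2 contains the statements, and Section 3 some tools. The capacity estimates are proved in Section 4. Section 5 determines how much of a dose leaves the neighborhood of an injection. This is applied to one injection in Section 6 and to many in Section 7.

## 2 Statement of the problem and results

We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\partial_{\boldsymbol n}v=0\}$ and $Q_t:=\Omega\times(0,t)$. The norms of $H$, $L^p(Q)$ and $L^p(Q_t)$ are written $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{p,t}$. We use the spaces

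$$\mathcal V_t:=L^\infty(0,t;H)\cap L^2(0,t;V),\qquad \mathcal W_t:=H^1(0,t;H)\cap C^0([0,t];V)\cap L^2(0,t;W),$$

omitting the index when $t=T$. Our assumptions are the following.

**(A1)** $m>0$; $\chi,\chi_\varphi\in(0,1)$; $c_\varphi,c_n,c_\sigma,c_0\in\mathbb R$; $\mathfrak h\in W^{2,\infty}(\mathbb R)$; $b_1,b_2\ge0$; $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in V$.

**(A2)** $F=F_1+F_2$ with $F_i\in C^4(D(F))$, $F_1$ convex and $F_2'$ Lipschitz. Either $D(F)=\mathbb R$ and $F(r)/r^2\to\infty$ as $|r|\to\infty$, or $D(F)=(0,1)$, $F'(0+)=-\infty$, $F'(1-)=+\infty$ and $|F_1''|\le e^{C_F(|F_1'|+1)}$.

**(A3)** $n_0\in W$, and $\varphi_0\in W\cap H^3(\Omega)$ maps $\overline\Omega$ into $D(F)$. If $D(F)=(0,1)$, then also $\varphi_0\in H^4(\Omega)$, $-\Delta\varphi_0+F'(\varphi_0)\in W$ and

$$r_0\pm\big((\overline{\varphi_0}-r_0)^\pm+m^{-1}\sup|\mathfrak h-mr_0|\big)\in(0,1),$$

where $F_1'(r_0)=0$ and $\overline{\varphi_0}$ is the mean of $\varphi_0$.

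**(A4)** $a_0,\sigma_0\in W\cap H^3(\Omega)$, $a_0>0$ and $0\le\sigma_0\le1$.

These are the hypotheses of [5], with more regularity in (A4). Let $\mathcal U_+$ be the set of nonnegative functions in $L^\infty(Q)$, and let $\mathcal U_+(\omega)$ consist of those that vanish outside $\omega$.

By [5, Section 2], every $u\in\mathcal U_+$ generates a unique strong solution. Its component $\varphi=\varphi_u$ is continuous on $\overline Q$ with range in a compact subset of $D(F)$. Moreover $a,n,\sigma\in\mathcal W$, $a>0$ a.e., and $0\le\sigma\le1$. On $\mathcal U_{\rm ad}$, the map $u\mapsto\sigma$ is Lipschitz from $L^2(Q)$ to $\mathcal W$.

Since $a\in L^p(Q)$ for all $p<\infty$, maximal regularity [9] and (A4) give $\sigma\in W^{2,1}_p(Q)$ for all $p<\infty$, and then $a\in W^{2,1}_4(Q)$. So $a$ and $\nabla\sigma$ are continuous on $\overline Q$, with bounds depending on $u$. By Harnack's inequality, $a>0$ everywhere in $Q$.

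Fix $u^*\in\mathcal U_+$, mark its state by a star, and put $w^*:=\sigma^*-\chi$. The linearized system, with Neumann conditions and zero initial data, consists of the two blocks

$$\begin{aligned}&\partial_t\dot a-\Delta\dot a+\chi\operatorname{div}(\dot a\nabla\sigma^*+a^*\nabla\dot\sigma)+(2a^*-1)\dot a=h,\\&\partial_t\dot\sigma-\Delta\dot\sigma+(1+a^*)\dot\sigma+w^*\dot a=0,\end{aligned}\tag{2.1}$$

$$\begin{aligned}&\partial_t\psi+\Delta^2\psi=\Delta\big(F''(\varphi^*)\psi-\chi_\varphi\nu\big)+(\mathfrak h'(\varphi^*)-m)\psi,\\&\partial_t\nu-\Delta\nu=(\chi_\varphi+c_\varphi)\psi+c_n\nu+c_\sigma\dot\sigma .\end{aligned}\tag{2.2}$$

We write $\psi=\psi_h$. The adjoint variable $p_3$ of [5] is characterized by

$$\int_Qp_3h=j(\psi_h),\qquad j(\psi):=b_1\int_Q(\varphi^*-\varphi_Q)\psi+b_2\int_\Omega(\varphi^*(T)-\varphi_\Omega)\psi(T).\tag{2.3}$$

We shall see that $p_3$ is continuous and that $\psi_h$ is defined for finite measures $h$.

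For a measurable set $\omega\subset Q$, define

$$\operatorname{cap}\omega:=\inf\Big\{\int_{Q_{2T}}|\partial_t\zeta+\Delta\zeta|^2:\ \zeta\in\mathcal W_{2T},\ \zeta(2T)=0,\ \zeta\ge1\text{ a.e. in }\omega\Big\}.$$

This is a Neumann version of the $W^{2,1}_2$-capacity used in [2].

**Theorem 2.1.** *Assume (A1)–(A4) and fix $u^*\in\mathcal U_+$. There are $k_0,K_1>0$ such that the following holds for every measurable $\omega\subset Q$.*

*(i) If $\operatorname{cap}\omega\le k_0$, then every $h\in\mathcal U_+(\omega)$, whatever its size, satisfies*

$$\|\varphi_{u^*+h}-\varphi^*\|_\infty+|\mathcal J(u^*+h)-\mathcal J(u^*)|\le K_1\operatorname{cap}\omega .$$

*(ii) If $p_3\le-\delta<0$ in $\omega$, then some $h\in\mathcal U_+(\omega)$ satisfies*

$$\mathcal J(u^*+h)\le\mathcal J(u^*)-K_1^{-1}\delta^2\min\{\operatorname{cap}\omega,k_0\}.$$

Next, let $\rho(x,t):=(|x|^4+t^2)^{1/4}$, which satisfies the triangle inequality, and let $P_r(\xi):=\{\rho(\cdot-\xi)<r\}$. An *injection* of radius $\varepsilon$ at $\xi$ is a function $h\in\mathcal U_+(P_\varepsilon(\xi))$, and its *dose* is $M:=\int h$. We fix $K_0\ge1$ and call the injection *regular* if $h\le K_0M\varepsilon^{-4}$. Constant injections are regular. We put

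$$L:=|\ln\varepsilon|,\qquad\gamma:=\frac{4\pi}L,\qquad E_\varepsilon(M):=\frac{M\gamma}{M+\gamma}.\tag{2.4}$$

**Theorem 2.2.** *Assume (A1)–(A4), and fix $u^*\in\mathcal U_+$ and $\xi\in Q$. For regular injections $h$ of radius $\varepsilon$ at $\xi$ with dose $M>0$,*

$$\frac{\varphi_{u^*+h}-\varphi^*}{E_\varepsilon(M)}\to\psi_{\delta_\xi}\ \text{ in }C^0(\overline Q),\qquad\frac{\mathcal J(u^*+h)-\mathcal J(u^*)}{E_\varepsilon(M)}\to p_3(\xi)\tag{2.5}$$

*as $\varepsilon\to0$. The convergence is uniform in $h$ and in $M\in(0,\infty)$.*

Finally, consider finite sets $\Xi_\varepsilon\subset Q$ such that, for some $d>0$ and $u_{\max}\in\mathcal U_+$,

$$\begin{aligned}&\text{the balls }P_{d\gamma^{1/4}}(\xi),\ \xi\in\Xi_\varepsilon,\text{ are disjoint and contained in }Q,\\&\gamma\sum_{\xi\in\Xi_\varepsilon}\delta_\xi\rightharpoonup u_{\max}\quad\text{as }\varepsilon\to0.\end{aligned}\tag{2.6}$$

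Convergence of measures always means weak-star convergence on $\overline Q$. Every $u_{\max}\in\mathcal U_+$ arises in this way, by thinning a parabolic lattice. Put $\omega_\varepsilon:=\bigcup_{\xi\in\Xi_\varepsilon}P_\varepsilon(\xi)$.

**Theorem 2.3.** *Assume (A1)–(A4) and (2.6).*

*(i) Let $\varepsilon\to0$ along a sequence, and let $u_\varepsilon\in\mathcal U_+(\omega_\varepsilon)$ have arbitrary doses $M_\xi$. Along a subsequence,*

$$\sum_\xi E_\varepsilon(M_\xi)\delta_\xi\rightharpoonup\bar u,\qquad\varphi_{u_\varepsilon}\to\varphi_u\ \text{ in }C^0(\overline Q),\qquad 0\le u\le\bar u\le u_{\max}.$$

*If all the injections are regular, this holds with $u=\bar u$.*

*(ii) For every $u\in\mathcal U_{\rm ad}$ there are $u_\varepsilon\in\mathcal U_+(\omega_\varepsilon)$ such that $\varphi_{u_\varepsilon}\to\varphi_u$ in $C^0(\overline Q)$.*

*(iii) For every $b_3\ge0$,*

$$\lim_{\varepsilon\to0}\ \inf_{u\in\mathcal U_+(\omega_\varepsilon)}\Big(\mathcal J(u)+b_3\int_Qu\Big)=\min_{u\in\mathcal U_{\rm ad}}\Big(\mathcal J(u)+b_3\int_Q\frac{u_{\max}\,u}{u_{\max}-u}\Big).\tag{2.7}$$

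*The last integrand is $0$ where $u=0$ and $+\infty$ where $u=u_{\max}>0$. The integral is omitted if $b_3=0$.*

**Remark 2.4.** By (2.5), the effect of a regular injection vanishes as $\varepsilon\to0$, however fast $M$ grows. A thin but lasting infusion behaves differently. Since $W\hookrightarrow C^0(\overline\Omega)$, the capacity of $\{|x-x_0|<\varepsilon\}\times(t_1,t_2)$ is bounded below independently of $\varepsilon$. So is the gain in Theorem 2.1(ii).

**Remark 2.5.** The limits in (2.5) are not trivial. Suppose $c_\sigma\ne0$, $u^*=0$ and $(a_0,\sigma_0)=(1,(1+\chi)/2)$, so that $a^*$ and $\sigma^*$ are constant. If $\psi_{\delta_\xi}=0$ for some $\xi=(x_0,t_0)$, then (2.2) forces $\dot\sigma$ to be independent of $x$. However, for a nonconstant Neumann eigenfunction $v$ with $v(x_0)\ne0$, the right derivative of $\int_\Omega\dot\sigma v$ at $t_0$ is $-w^*v(x_0)\neq0$.

We now list some standard estimates. Ladyzhenskaya's inequality and parabolic regularity give, uniformly in $t\le2T$,

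$$\|v\|_{4,t}\le C\|v\|_{\mathcal V_t},\qquad\|\nabla v\|_{4,t}\le C\|v\|_{\mathcal W_t}\le C\big(\|(\partial_t-\Delta)v\|_{2,t}+\|v(0)\|_V\big).\tag{2.8}$$

Let $Gf$ solve the Neumann heat equation with source $f$ and zero initial datum. A source $\operatorname{div}\mathbf k$ stands for the functional $v\mapsto-\int_\Omega\mathbf k\cdot\nabla v$. By the Gaussian bound [6], the kernel of $G$ lies between $0$ and $C\rho(\xi-\xi')^{-2}$. This bound, and duality with (2.8), give

$$\|Gf\|_{3/2,t}\le C\|f\|_{1,t},\qquad\|G(f+\operatorname{div}\mathbf k)\|_{2,t}\le C\big(\|f\|_{4/3,t}+\|\mathbf k\|_{4/3,t}\big).\tag{2.9}$$

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data, $u^*$, $K_0$ and $d$. They do not depend on $\varepsilon$, $\omega$ or the increment $h$.

## 3 Auxiliary results

A *cutoff* is a function $\theta\in\mathcal W$ with $0\le\theta\le1$. We set

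$$[\theta]:=\|\partial_t\theta\|_2+\|D^2\theta\|_2+\|\nabla\theta\|_4^2 .$$

**Lemma 3.1.** *If $\theta$ is a cutoff, $v\in\mathcal W$ and $|v|\le1$, then for $t\le T$*

$$\|v\theta^2\|_{\mathcal W_t}+\|\theta\nabla v\|_{4,t}^2\le C\big(\|\theta^2(\partial_t-\Delta)v\|_{2,t}+[\theta]+\|(v\theta^2)(0)\|_V\big),$$

$$\|\theta^2\nabla v\|_{4,t}\le C\|v\theta^2\|_{\mathcal W_t}+2\|\nabla\theta\|_4 .$$

*Proof.* The second inequality follows from (2.8). Let $K$ be the bracket in the first, and let $Y:=\|\theta\nabla v\|_{4,t}$. The product rule and (2.8) give

$$\|v\theta^2\|_{\mathcal W_t}+\|\theta^2D^2v\|_{2,t}\le C(K+YK^{1/2}).$$

Integrating by parts and using $|v|\le1$, we get

$$Y^4=-\int_{Q_t}v\operatorname{div}(\theta^4|\nabla v|^2\nabla v)\le4Y^3K^{1/2}+CY^2\|\theta^2D^2v\|_{2,t}.$$

Thus $Y^2\le C(K+YK^{1/2})$, so that $Y^2\le CK$. ∎

For any $u\in\mathcal U_+$, the function $A:=a\theta^4$ satisfies

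$$\begin{aligned}&\partial_tA-\Delta A=(u+a-a^2)\theta^4+f^\theta-\operatorname{div}(2a\nabla\theta^4+\chi A\nabla\sigma),\\&f^\theta:=a(\partial_t+\Delta)\theta^4+\chi a\nabla\sigma\cdot\nabla\theta^4 .\end{aligned}\tag{3.1}$$

**Lemma 3.2.** *Let $\theta$ be a cutoff with $\theta(\cdot,0)\equiv\iota\in\{0,1\}$. With $C$ independent of $u\in\mathcal U_+$,*

$$\|a\theta^2\|_2+\|\sigma\theta^2\|_{\mathcal W}+\|\theta\nabla\sigma\|_4^2\le CK,\qquad K:=[\theta]+\|\theta\|_2+\|u\theta^4\|_1^{1/2}+\iota .$$

*Proof.* Let $X:=\|a\theta^2\|_2$. Since $|(\partial_t-\Delta)\sigma|\le1+a$, Lemma 3.1 bounds the other two terms by $C(X+K)$. Integration of (3.1) over $Q$ gives

$$X^2\le CK^2+CXK+4X\|\theta\nabla\sigma\|_4\|\nabla\theta\|_4\le CK^2+CX(X+K)^{1/2}K^{1/2}.$$

Young's inequality yields $X\le CK$. ∎

Let $\Lambda$ be the map $\dot\sigma\mapsto\psi$ defined by (2.2).

**Lemma 3.3.** *The map $\Lambda$ is bounded from $L^2(Q)$ to $C^0(\overline Q)$. There is $\delta_*>0$ such that, whenever $u\in\mathcal U_+$ and $z:=\sigma-\sigma^*$ satisfies $\|z\|_2\le\delta_*$,*

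$$\|\varphi-\varphi^*\|_\infty\le C\|z\|_2,\qquad\|\varphi-\varphi^*-\Lambda z\|_\infty\le C\|z\|_2^2 .$$

*Proof.* For the Neumann Laplacian, the spectral theorem and Agmon's inequality $\|v\|_{L^\infty(\Omega)}^2\le C\|v\|\|v\|_W$ show that $e^{-t\Delta^2}$ and $\Delta e^{-t\Delta^2}$ map $H$ to $C^0(\overline\Omega)$ with norm at most $Ct^{-3/4}$. Hence the solutions of $\partial_t\psi+\Delta^2\psi=\Delta g_1+g_2$ and $\partial_t\nu-\Delta\nu=g_3$ with zero initial data obey

$$\|\psi(t)\|_{L^\infty(\Omega)}+\|\nu(t)\|\le C\int_0^t\Big(\frac{\|g_1\|+\|g_2\|}{(t-\tau)^{3/4}}+\|g_3\|\Big)d\tau .\tag{3.2}$$

Picard iteration and the singular Gronwall lemma give the assertion on $\Lambda$.

Choose $\delta>0$ such that the closed $\delta$-neighborhood of the range of $\varphi^*$ lies in $D(F)$. As long as $|\varphi-\varphi^*|\le\delta$, we can apply (3.2) to $(\varphi-\varphi^*,n-n^*)$ and obtain $|\varphi-\varphi^*|\le C\|z\|_2$. If $C\delta_*<\delta$, this persists up to $T$ by continuity.

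Finally, subtract the solution of (2.2) with $\dot\sigma=z$. The difference solves (2.2) with $\dot\sigma=0$ and with Taylor remainders $g_1,g_2$ bounded by $C|\varphi-\varphi^*|^2$. One more application of (3.2) completes the proof. ∎

**The adjoint operator.** For $g\in L^2(Q)$, consider the Neumann problem with zero final data

$$\begin{aligned}&-\partial_tp-\Delta p-\chi\nabla\sigma^*\cdot\nabla p+(2a^*-1)p+w^*q=0,\\&-\partial_tq-\Delta q+\chi\operatorname{div}(a^*\nabla p)+(1+a^*)q=g .\end{aligned}\tag{3.3}$$

The coefficients are bounded, and the system satisfies Gårding's inequality once the first equation is multiplied by a large constant. So it has a unique variational solution in $\mathcal V\times\mathcal V$. Since $q\in L^4(Q)$, maximal regularity gives $p\in W^{2,1}_4(Q)$. By the parabolic embeddings [9],

$$\|p\|_{C^{1/4}(\overline Q)}+\|\nabla p\|_8+\|q\|_4+\|\nabla q\|_2\le C\|g\|_2 .\tag{3.4}$$

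Put $\mathcal Tg:=p$. By (3.4), the transpose $\mathcal T^*$ maps finite measures on $\overline Q$ boundedly into $L^2(Q)$, and $\xi\mapsto\mathcal T^*\delta_\xi$ is continuous. Testing (2.1) by $(p,q)$ shows that $\dot\sigma=\mathcal T^*h$.

We therefore define $\psi_h:=\Lambda\mathcal T^*h$ for measures $h$. If $g_*\in L^2(Q)$ represents $j\circ\Lambda$, then $p_3=\mathcal Tg_*$. Hence $p_3$ is continuous and (2.3) holds for measures. We also note that

$$\mathcal J(u)-\mathcal J(u^*)=j(\varphi-\varphi^*)+O(\|\varphi-\varphi^*\|_\infty^2).\tag{3.5}$$

## 4 The capacity estimates

Let $u=u^*+h$ with $h\in\mathcal U_+$. The differences $\alpha:=a-a^*$ and $z:=\sigma-\sigma^*$ satisfy $|z|\le1$ and

$$\begin{aligned}&\partial_t\alpha-\Delta\alpha+\chi\operatorname{div}(\alpha\nabla\sigma^*+a\nabla z)=(1-a-a^*)\alpha+h,\\&\partial_tz-\Delta z=-(1+a^*)z+(\chi-\sigma)\alpha .\end{aligned}\tag{4.1}$$

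Take a cutoff $\theta$, put $\vartheta:=\theta^4$ and $D:=\{\theta<1\}$, and suppose that

$$N:=\|\partial_t\theta\|_2+\|D^2\theta\|_2+\|\nabla\theta\|_4+|D|^{1/8}\le1 .$$

The derivatives of $\theta$ vanish a.e. outside $D$. The functions $B:=\alpha\vartheta$ and $Z:=z\vartheta$ solve

$$\begin{aligned}&\partial_tB-\Delta B+\chi\operatorname{div}(B\nabla\sigma^*+a^*\nabla Z)+(2a^*-1)B=f+\operatorname{div}\mathbf k,\\&\partial_tZ-\Delta Z+(1+a^*)Z+w^*B=-zB+z(\partial_t+\Delta)\vartheta-2\operatorname{div}(z\nabla\vartheta),\end{aligned}\tag{4.2}$$

where

$$\begin{aligned}f&:=h\vartheta-\alpha^2\vartheta+f_0,\\f_0&:=\alpha(\partial_t+\Delta)\vartheta+\chi(\alpha\nabla\sigma^*+a^*\nabla z+\alpha\nabla z)\cdot\nabla\vartheta,\\\mathbf k&:=(\chi a^*z-2\alpha)\nabla\vartheta-\chi B\nabla z .\end{aligned}$$

Testing (4.2) by the solution of (3.3) and using (3.4), we obtain

$$\|Z-\mathcal T^*f\|_2\le C\big(\|\mathbf k\|_{8/7}+\|zB\|_{4/3}+N|D|^{1/4}\big).\tag{4.3}$$

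We set $X(t):=\|\alpha\theta^2\|_{2,t}$ and $\beta(t):=\|B\|_{4/3,t}$, so that $\beta\le CX$.

**First a priori estimate.** The function $y:=z+w^*(1-\vartheta)=\sigma-\chi-w^*\vartheta$ solves

$$\partial_ty-\Delta y+(1+a)y=-w^*B+(1-\chi)(1-\vartheta)-w^*(\partial_t-\Delta)\vartheta+2\nabla\sigma^*\cdot\nabla\vartheta .$$

The uncontrolled coefficient $a$ appears here with a good sign. The last three terms are supported in $D$, so their $L^{4/3}$ norm is at most $CN^3$. Also,

$$\|y(0)\|^2\le\|1-\vartheta(0)\|^2\le T^{-1}|D|+2|D|^{1/2}\|\partial_t\vartheta\|_2\le CN^5.$$

Testing by $y$ and using (2.8) gives $\|y\|_{\mathcal V_t}\le C(\beta(t)+N^2)$. The norm of $w^*(1-\vartheta)$ in $L^4(Q)\cap L^2(0,T;V)$ is at most $CN^2$. Hence

$$\|z\|_{4,t}+\|\nabla z\|_{2,t}\le C(\beta(t)+N^2).\tag{4.4}$$

**Second a priori estimate.** We test the first equation of (4.1) by $-\alpha^-$. The term with $h$ has a good sign, and $0\le a\le a^*\le C$ on $\{\alpha<0\}$. Thus $\frac d{dt}\|\alpha^-\|^2\le C\|\alpha^-\|^2+C\|\nabla z\|^2$, and

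$$\sup_{\tau\le t}\|\alpha^-(\tau)\|\le C(\beta(t)+N^2).\tag{4.5}$$

This estimate takes the place of a comparison principle.

**Consequences.** By (4.1), (4.4) and Lemma 3.1,

$$\|\theta\nabla z\|_{4,t}^2+\|\theta^2\nabla z\|_{4,t}\le C(X(t)+N).\tag{4.6}$$

Therefore each of the two terms of $\mathbf k$ has $L^{4/3}(Q_t)$ norm at most $C(X^2+N^2)$. By (4.4), $\|\nabla Z\|_{4/3,t}\le C(\beta+N^2)$. Now (4.2) and (2.9) give

$$B=Gf+\widetilde B,\qquad\|\widetilde B\|_{2,t}\le C(\beta(t)+X(t)^2+N^2).\tag{4.7}$$

**Proposition 4.1.** *If $\theta h=0$ and $N\le1$, then*

$$\|z\|_2+\|\alpha^-\|_2+\|f\|_1+\|f_0\|_1+\|\widetilde B\|_2\le CN^2,\qquad\|z-\mathcal T^*f\|_2\le CN^{5/2}.$$

*Proof.* Hölder's inequality, (4.4) and (4.6) yield

$$\|f_0\|_{1,t}\le C(X+N)N+CX(X+N)^{1/2}N\le\tfrac12X^2+CN^2 .$$

Integrate the first equation of (4.2) over $Q_t$. Since $|B|\le B+2\alpha^-$, (4.5) implies

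$$\int_\Omega|B(t)|+X(t)^2\le C(\beta(t)+N^2).\tag{4.8}$$

By (4.7) and (2.9), it follows that $\|B\|_{3/2,t}\le C(\beta+N^2)$. The interpolation inequality $\beta\le\|B\|_{1,t}^{1/4}\|B\|_{3/2,t}^{3/4}$ then gives $\beta\le C(\|B\|_{1,t}+N^2)$. We insert this in (4.8) and apply Gronwall's lemma to get $\beta(T)+X(T)^2\le CN^2$. This proves the first assertion.

For the second, we use (4.3). We have $\|B\nabla z\|_1\le CN^3$ and $\|B\nabla z\|_{4/3}\le CN^2$, so $\|B\nabla z\|_{8/7}\le CN^{5/2}$. The other term of $\mathbf k$ is supported in $D$ and has $L^{8/7}$ norm at most $CN^2|D|^{1/8}\le CN^3$. Finally, $\|zB\|_{4/3}\le\|z\|_4\|B\|_2\le CN^3$ and $\|z-Z\|_2\le|D|^{1/2}\le N^4$. ∎

**Proposition 4.2.** *There is $\delta'>0$ such that $\|z-\mathcal T^*h\|_2\le C\|Gh\|_2^2$ and $\|z\|_2\le C\|Gh\|_2$ whenever $h\in\mathcal U_+$ and $\|Gh\|_2\le\delta'$.*

*Proof.* Take $\theta\equiv1$, so that $N=0$ and $f=h-\alpha^2$. By (4.7), $\alpha\le Gh+\widetilde B$. Together with (4.5), this gives

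$$X(t)\le\|Gh\|_2+C_1\big(\beta(t)+X(t)^2\big).$$

As long as $C_1X\le1/2$, the quadratic term can be absorbed. For $t'<t$ we have $\beta(t)\le CX(t')+C(t-t')^{1/4}X(t)$. Finitely many time steps of a fixed small length then give $X\le C\|Gh\|_2$. For small $\delta'$, this persists up to $T$ by continuity. The claims follow from (4.3), (4.4), (4.6) and $\|\mathcal T^*(\alpha^2)\|_2\le CX(T)^2$. ∎

**Proof of Theorem 2.1.** If $\operatorname{cap}\omega=0$, then $|\omega|=0$ and there is nothing to prove. So let $\operatorname{cap}\omega>0$.

(i) By (2.8), there is an admissible $\zeta$ with $\|\zeta\|_{\mathcal W}^2\le C\operatorname{cap}\omega$. Let $\theta:=\Theta(\zeta)$, where $\Theta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. Then $\theta h=0$ and $|D|^{1/8}\le2\|\zeta\|_8\le C\|\zeta\|_{\mathcal W}$. Hence $N^2\le C\operatorname{cap}\omega\le1$ if $k_0$ is small. Proposition 4.1, Lemma 3.3 and (3.5) give the claim.

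(ii) Let $\mathcal C$ be the closure in $L^2(Q_{2T})$ of the convex set $\{Gh:h\in\mathcal U_+(\omega),\ \int h=1\}$, where $h$ is extended by zero. Let $g_0$ be its element of least norm, and call this norm $d_0$.

If $d_0>0$, solve $-\partial_t\zeta-\Delta\zeta=g_0/d_0^2$ with $\zeta(2T)=0$. The projection inequality gives $\int\zeta h\ge1$ for all the above $h$. Thus $\zeta\ge1$ a.e. in $\omega$, and $d_0^2\le1/\operatorname{cap}\omega$. In every case, then, there is $h_0\in\mathcal U_+(\omega)$ with $\int h_0=1$ and $\|Gh_0\|_2^2\le2/\operatorname{cap}\omega$.

Put $k:=\min\{\operatorname{cap}\omega,k_0\}$ and $h:=\tau kh_0$, so that $\|Gh\|_2^2\le2\tau^2k$. If $\tau^2k$ is small, Proposition 4.2, Lemma 3.3, (2.3) and (3.5) yield

$$\mathcal J(u^*+h)-\mathcal J(u^*)\le\int_Qp_3h+C\|Gh\|_2^2\le(-\delta\tau+C_2\tau^2)k .$$

We take $\tau=\delta/(2C_2)$. Since $\delta\le\|p_3\|_\infty$, the smallness condition holds after decreasing $k_0$ independently of $\delta$. ∎

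## 5 The effective dose

We call $\xi$ an *$\varepsilon$-site* of $u\in\mathcal U_+$ if $P_{1/L}(\xi)\subset Q$ and $u=u^*+h$ in this ball, where $h$ is an injection of radius $\varepsilon$ at $\xi$. Nothing is assumed about $u$ elsewhere. We translate $\xi$ to the origin, write $P_r:=P_r(\xi)$, and denote the dose by $M$.

**Proposition 5.1.** *For small $\varepsilon$ there are radii $r_\varepsilon\in[\varepsilon^{1/4},e^{-\sqrt L}]$ with $|\ln r_\varepsilon|=o(L)$ such that the following holds as $\varepsilon\to0$, uniformly over all controls and $\varepsilon$-sites. The number*

$$M^{\rm eff}:=\int_{P_{r_\varepsilon}}(u+a-a^2)$$

*satisfies $-o(\gamma)\le M^{\rm eff}\le E_\varepsilon(M)+o(\gamma)$. If $h$ is regular, then $M^{\rm eff}=E_\varepsilon(M)+o(\gamma)$. In all cases,*

$$\int_{\{\varepsilon^{3/4}<\rho<r_\varepsilon\}}a^2\le C\gamma,\qquad\int_{\{\varepsilon^{3/4}<\rho<r_\varepsilon\}}|\nabla\sigma|^4=o(\gamma).\tag{5.1}$$

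A very large dose could conceivably trigger so much aggregation that it is destroyed on the spot. We first exclude this.

**Lemma 5.2.** *There are $c_1>0$ and $K\ge4$ with the following property for small $\varepsilon$. If $h$ is regular, $0<M'\le\min\{M,1\}$, $2\varepsilon^2\le t\le\varepsilon^{3/2}$ and $M'\ln(t/\varepsilon^2)\le c_1$, then*

$$\int_{\{|x|<K\sqrt t\}}a(x,t)\,dx\ge c_1M'.$$

*Proof.* **The injection period.** Evaluate $v:=\varepsilon^2a/M'$, $w:=\sigma-\chi$ and $\tilde h:=\varepsilon^4h/M'$ at $(\varepsilon x,\varepsilon^2t)$. In these variables, for $|x|<2$ and $-1<t<2$,

$$\partial_tv-\Delta v+\chi\operatorname{div}(v\nabla w)\ge\tilde h-v^2,\qquad w(\partial_t-\Delta)w\le1,\qquad|w|\le1 .$$

The function $\tilde h$ is supported in $P_1$, has integral $M/M'\ge1$, and is at most $K_0M/M'$. Hence $\int\min\{\tilde h,1\}\ge1/K_0$.

Put $\ell:=\ln v-w^2$ and $\mathcal D:=|\nabla\ell|^2+|\nabla w|^2$. Since $\mathcal D\le2|\nabla\ln v|^2+9|\nabla w|^2$,

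$$\begin{aligned}\partial_t\ell-\Delta(\ell-\chi w)&\ge|\nabla\ln v|^2-\chi\nabla\ln v\cdot\nabla w+2|\nabla w|^2+\tilde h/v-v-2\\&\ge\tfrac14|\nabla w|^2+\tfrac18\mathcal D+\tilde h/v-v-2 .\end{aligned}\tag{5.2}$$

Let $\Phi(\ell):=(1+e^{-\ell})^{-1/24}$ and $\eta:=4-|x|^2$. Then

$$\Phi'=\frac{\Phi}{24(1+e^\ell)},\qquad-\Phi'\le\Phi''\le\frac{\Phi'}{24}.$$

Multiply (5.2) by $\Phi'(\ell)\eta^2$ and integrate over $\{|x|<2\}$. The diffusion term is

$$\int\Phi'\eta^2\Delta(\ell-\chi w)=-\int\Phi''\eta^2\nabla\ell\cdot\nabla(\ell-\chi w)+\int\Phi\,\Delta(\eta^2)+2\chi\int\Phi'\eta\nabla\eta\cdot\nabla w .$$

Distinguishing the two signs of $\Phi''$, we see that the first term on the right is at least $-\int\Phi'\eta^2(\frac14|\nabla w|^2+\frac1{16}\mathcal D)$. The third is at least $-\frac1{16}\int\Phi'\eta^2|\nabla w|^2-\int\Phi|\nabla\eta|^2$. The terms containing $\nabla\ell$ and $\nabla w$ are absorbed by those in (5.2). For the rest, we use

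$$\Delta(\eta^2)-|\nabla\eta|^2=16-12\eta\ge-\tfrac94\eta^2 .$$

Since $v\le e^{\ell+1}$, we have $\Phi'(\ell)(v+2)\le C\Phi(\ell)$. Moreover, $\Phi\ge1/2$ where $\ell\ge0$, and $\Phi'/v\ge c$ where $\ell<0$. Thus $\Phi+\Phi'\tilde h/v\ge c\min\{\tilde h,1\}$. Altogether, $I:=\int\Phi(\ell)\eta^2$ satisfies

$$I'\ge-CI+c\int\min\{\tilde h,1\}\,dx,$$

so $I(2)\ge c$. As $\Phi(\ell)\le\min\{v,1\}^{1/24}$, Jensen's inequality gives $\int_{\{|x|<2\}}\min\{v(2),1\}\ge c_2>0$. In the original variables,

$$a_1:=\min\{a(2\varepsilon^2),M'\varepsilon^{-2}\}\,\mathbf 1_{\{|x|<2\varepsilon\}}\quad\text{satisfies}\quad c_2M'\le\int a_1\le4\pi M'.$$

**Later times.** Consider the cylinder $\{|x|<\varepsilon^{1/2}\}\times(2\varepsilon^2,\varepsilon^{3/2})$, in which $\sqrt2\varepsilon\le\rho\le2\varepsilon^{1/2}$. Take a cutoff $\Theta_1(\rho/\varepsilon)\Theta_2(\rho/\varepsilon^{1/2})$ that equals $1$ there and is supported in $\{\varepsilon<\rho<3\varepsilon^{1/2}\}$. By scaling, $[\theta]\le C$. So Lemma 3.2 bounds the $L^4$ norm of $\nabla\sigma$ on the cylinder by $C$.

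Let $\underline a$ solve

$$\partial_t\underline a-\Delta\underline a+\chi\operatorname{div}(\underline a\nabla\sigma)+\underline a^2=0$$

in the cylinder, with zero lateral values and initial datum $a_1$. This is a scalar equation with a given bounded drift. Hence $0\le\underline a\le a$ and $\int\underline a(t)\le4\pi M'$. Testing by $\underline a$ and using the inequalities of Ladyzhenskaya and Nash, we obtain

$$\frac d{dt}\int\underline a^2+\frac c{M'^2}\Big(\int\underline a^2\Big)^2\le C\Big(\int|\nabla\sigma|^4\Big)\int\underline a^2 .$$

It follows that $\int\underline a(t)^2\le CM'^2/t$. By interpolation, $\|\underline a(t)\|_{L^{4/3}}\le CM't^{-1/4}$.

Now test by a standard spatial cutoff that equals $1$ for $|x|\le K\sqrt t/2$ and vanishes for $|x|\ge K\sqrt t$. Integration over $(2\varepsilon^2,t)$ gives

$$\int_{\{|x|<K\sqrt t\}}\underline a(t)\ge M'\big(c_2-CK^{-2}-CK^{-1}-CM'\ln(t/\varepsilon^2)\big).$$

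It remains to choose $K$ large and $c_1$ small. ∎

**Proof of Proposition 5.1.** We use the logarithmic variable $s:=\ln\rho/\ln\varepsilon$, the annuli $S(s_1,s_2):=\{s_1<s<s_2\}$, and the function

$$y_\varepsilon(s):=\frac1\gamma\int_{P_{\varepsilon^s}}(u+a-a^2).$$

Our aim is to show that $y_\varepsilon$ asymptotically solves $y'=y^2$.

If $\Theta:\mathbb R\to[0,1]$ is smooth and $\Theta'$ has compact support in $(0,1)$, then $\theta=\Theta(s)$ satisfies

$$|\nabla\theta|\le\frac C{L\rho},\quad|\partial_t\theta|+|D^2\theta|\le\frac C{L\rho^2},\quad[\theta]\le C\gamma^{1/2},\quad\|\nabla\theta\|_4\le C\gamma^{3/4}.\tag{5.3}$$

If $\theta=1$ near $\partial P_r$, testing (1.2) by $(1-\theta^4)\mathbf 1_{P_r}$ gives

$$\int_{P_r}\big((u+a-a^2)\theta^4+f^\theta\big)=\int_{P_r}(u+a-a^2).\tag{5.4}$$

Let $\Gamma$ be the heat kernel of the plane, extended by zero for $t\le0$. The substitution $x=\sqrt t\,x'$ shows that $\int_{\{r_1<\rho<r_2\}}\Gamma^2=\frac1{4\pi}\ln(r_2/r_1)$. Equivalently, for bounded $g$,

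$$\int_{S(s_1,s_2)}g(s)\Gamma^2=\frac1\gamma\int_{s_1}^{s_2}g(s)\,ds.\tag{5.5}$$

**First estimate.** Fix $0<s_1<s_2<1$; constants may depend on these numbers until (5.9). Choose $\Theta\in C_c^\infty(0,1)$ with $\Theta=1$ near $[s_1,s_2]$. Lemmas 3.2 and 3.1, with (5.3), give

$$\|a\|_{L^2(S(s_1,s_2))}+\|\nabla\sigma\|_{L^4(S(s_1,s_2))}\le C\gamma^{1/2}.\tag{5.6}$$

Since $s_1,s_2$ are arbitrary, the same bound holds on a wider annulus containing the support of $\theta$.

**Second estimate.** Consider the $O(L)$ shells $S_i:=\{r_i/2\le\rho<r_i\}$, $r_i:=2^{-i}$, that meet this support. Put $S_i':=S_{i-1}\cup S_i\cup S_{i+1}$ and $x_i:=\|a\|_{L^2(S_i')}+r_i^4$. By (5.6), $\sum x_i^2\le C\gamma$, and hence $\sum x_i\le C$.

Take $\eta$ supported in $S_i'$ with $\eta=1$ on $S_i$ and $|\nabla\eta|^2+|\partial_t\eta|\le Cr_i^{-2}$. Testing (1.2) by $a\eta^2$ gives

$$\|a\eta\|_{\mathcal V}^2\le Cr_i^{-2}x_i^2+C\|\nabla\sigma\|_{L^4(S_i')}^2\|a\eta\|_4^2 .$$

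For small $\varepsilon$, the last term is absorbed by (2.8) and (5.6). Thus $\|a\|_{L^4(S_i)}\le Cx_i/r_i$. For $f:=(u+a-a^2)\theta^4+f^\theta$, we deduce from (5.3) that

$$\|f\|_1\le C\sum_ir_i^2\|f\|_{L^2(S_i)}\le C\sum_i\Big(x_i^2+\frac{x_i}L+r_i^2\Big)\le C\gamma .\tag{5.7}$$

**The profile.** By (3.1), $A=\Gamma*f+\Gamma*\operatorname{div}\mathbf k$ with $\mathbf k=-2a\nabla\theta^4-\chi A\nabla\sigma$. By (5.3) and (5.6), $\|\mathbf k\|_{4/3}\le C\gamma$. The whole-space version of (2.9) for divergence data gives $\|\Gamma*\operatorname{div}\mathbf k\|_2\le C\gamma$.

To treat $\Gamma*f$, introduce the kernel

$$\mathcal K(\xi,\xi'):=\Gamma(\xi-\xi')-\Gamma(\xi)\mathbf 1_{\{\rho(\xi')<\rho(\xi)\}}.$$

The function $\Gamma$ is smooth off the origin and parabolically homogeneous of degree $-2$. Therefore $|\mathcal K|\le C\rho(\xi')\rho(\xi)^{-3}$ if $\rho(\xi)\ge2\rho(\xi')$. Otherwise, $\rho(\xi-\xi')\le3\rho(\xi')$ and $|\mathcal K|\le C\rho(\xi-\xi')^{-2}$. Minkowski's inequality in the first region and Young's in the second show that

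$$\Big\|\int_{S_i}\mathcal K(\cdot,\xi')f(\xi')\,d\xi'\Big\|_2\le Cr_i^2\|f\|_{L^2(S_i)}.$$

We sum over $i$ and use (5.4) and (5.7). This gives $|y_\varepsilon|\le C$ on $[s_1,s_2]$ and

$$\|a-\gamma\,y_\varepsilon(s)\Gamma\|_{L^2(S(s_1,s_2))}\le C\gamma .\tag{5.8}$$

By (5.5) it follows that, uniformly for $s_1\le s<s'\le s_2$,

$$y_\varepsilon(s')-y_\varepsilon(s)=\frac1\gamma\int_{S(s,s')}a^2+o(1)=\int_s^{s'}y_\varepsilon^2+o(1).\tag{5.9}$$

Since $a\ge0$, (5.8) also gives $\int_{s_1}^{s_2}(y_\varepsilon^-)^2\le C\gamma$.

**The limit equation.** Take any sequence of controls and sites with $\varepsilon\to0$. Along a subsequence, $M/\gamma\to\lambda\in[0,\infty]$. By (5.9) and the Arzelà–Ascoli theorem, we may also assume that $y_\varepsilon\to y$ locally uniformly in $(0,1)$. The limit is nonnegative and solves $y'=y^2$, so

$$y(s)=\frac1{y_1^{-1}+1-s},\qquad y_1:=y(1-)\in[0,\infty].\tag{5.10}$$

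From $a-a^2\le1/4$ we get $y_1\le\lambda$. We now prove that $y_1=\lambda$ if the injections are regular.

**The case $\lambda<\infty$.** Take $\Theta=0$ for $s\le1/4$ and $\Theta=1$ for $s\ge1/2$. Since $M=O(\gamma)$, Lemmas 3.2 and 3.1 give $\|a\theta^2\|_2+\|\theta^2\nabla\sigma\|_4=O(\gamma^{1/2})$. By (3.1),

$$A\le\Gamma*h+\Gamma*\big((u^*+a)\theta^4\big)+\Gamma*f^\theta+\Gamma*\operatorname{div}\mathbf k .$$

Fix $s\in(3/4,1)$ and take norms in $L^2(P_{\varepsilon^s})$. The last term is $O(\gamma)$, as before. The second is $O(\varepsilon^{1/2})$ by Young's inequality, because its source is supported in $P_{\varepsilon^{1/4}}$. The third is also $O(\varepsilon^{1/2})$, because $f^\theta$ is bounded in $L^1$ and supported in $\{\rho\ge\varepsilon^{1/2}\}$.

Regularity of $h$ gives $\Gamma*h\le CM(\rho+\varepsilon)^{-2}$. Consequently,

$$\int_{P_{\varepsilon^s}}a^2\le CM^2\big(1+(1-s)L\big)+o(\gamma),$$

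with $C$ independent of $s$. Thus $y(s)\ge\lambda-C\lambda^2(1-s)$, and $y_1=\lambda$.

**The case $\lambda=\infty$.** Fix $\delta\in(0,1/8)$ and put $M':=c_1/(4\delta L)$. For small $\varepsilon$, Lemma 5.2 applies to all $t\in(\varepsilon^{2-2\delta},\varepsilon^{2-4\delta})$. By the Cauchy–Schwarz inequality, $\int_{\{|x|<K\sqrt t\}}a(t)^2\ge cM'^2/t$ for these $t$. The region concerned lies in $S(1-3\delta,1-\delta)$, so

$$\int_{S(1-3\delta,1-\delta)}a^2\ge cM'^2\delta L\ge\frac{c\gamma}\delta ,$$

with $c$ independent of $\delta$. By (5.9), $y(1-\delta)\ge c/\delta$. Hence $y_1=\infty$.

**Conclusion.** By (5.10), we have $y(3/4)\le4$, and $0\le y(\delta)-y(0+)\le2\delta$ for $\delta\le1/4$. Moreover,

$$y(0+)=\frac{y_1}{1+y_1}\le\frac\lambda{1+\lambda}=\lim\frac{E_\varepsilon(M)}\gamma,$$

with equality for regular injections. The sequence was arbitrary. So for each $\delta\le1/4$ there is $\varepsilon_\delta>0$ such that every $\varepsilon$-site with $\varepsilon<\varepsilon_\delta$ satisfies

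$$-\delta\le y_\varepsilon(\delta)\le\frac{E_\varepsilon(M)}\gamma+3\delta,\qquad\int_{S(\delta,3/4)}a^2\le5\gamma,\qquad\int_{S(\delta,3/4)}|\nabla\sigma|^4\le\delta\gamma ,$$

and also $y_\varepsilon(\delta)\ge E_\varepsilon(M)/\gamma-\delta$ if $h$ is regular. The bound on $\nabla\sigma$ comes from (5.6). We let $\delta=\delta_\varepsilon\ge L^{-1/2}$ tend to zero slowly enough and set $r_\varepsilon:=\varepsilon^{\delta_\varepsilon}$. ∎

## 6 The dose–response law

We prove Theorem 2.2. By Lemma 3.3, (2.3) and (3.5), it suffices to show that, uniformly in $h$,

$$\|z-E_\varepsilon(M)\,\mathcal T^*\delta_\xi\|_2=o(E_\varepsilon(M)).\tag{6.1}$$

Fix $\delta\in(0,1)$ and keep the coordinates of Section 5.

**Small doses.** Let $M\le\delta\gamma$. Regularity gives $Gh\le CM(\rho+\varepsilon)^{-2}$, so $\|Gh\|_2^2\le CM^2L\le C\delta M$. By Proposition 4.2 and the continuity of $\xi'\mapsto\mathcal T^*\delta_{\xi'}$,

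$$\|z-M\mathcal T^*\delta_\xi\|_2\le(C\delta+o(1))M.$$

Since $E_\varepsilon(M)\le M\le(1+\delta)E_\varepsilon(M)$, the left-hand side of (6.1) is at most $(C\delta+o(1))E_\varepsilon(M)$.

**Large doses.** Let $M\ge\delta\gamma$, so that $E_\varepsilon(M)\ge\delta\gamma/2$. Choose

$$\theta=\Theta(s),\qquad\Theta=1\text{ for }s\le\tfrac12,\qquad\Theta=0\text{ for }s\ge\tfrac34 .\tag{6.2}$$

Then $\theta h=0$ and $N\le C\gamma^{1/2}$. We use the notation of Section 4 and write $r:=r_\varepsilon$. Proposition 4.1 gives $z=\mathcal T^*f+o(\gamma)$ in $L^2(Q)$ and $\|f\|_1+\|f_0\|_1\le C\gamma$.

The function $f_0$ is supported in $\overline{P_{\varepsilon^{1/2}}}$. Outside $P_r$ we therefore have $f=-\alpha^2$ and, by (4.7), $\alpha\le C\gamma\rho^{-2}+\widetilde B$. The bounds for $\widetilde B$ and $\alpha^-$ in Proposition 4.1 imply

$$\int_{Q\setminus P_r}|f|\le C\gamma^2(1+|\ln r|)=o(\gamma).$$

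Testing the first equation of (4.1) by $1-\vartheta$, we find

$$\int_{P_r}f=\int_{P_r}\big(h+(1-2a^*)\alpha-\alpha^2\big)-\int_{P_r}(1-2a^*)B=M^{\rm eff}+O(r^2).$$

By Proposition 5.1, this equals $E_\varepsilon(M)+o(\gamma)$. Since $r\to0$ and $\|f\|_1\le C\gamma$, we conclude that $z=E_\varepsilon(M)\mathcal T^*\delta_\xi+o(\gamma)$.

Letting first $\varepsilon\to0$ and then $\delta\to0$ proves (6.1). ∎

## 7 The limit control problem

We prove Theorem 2.3. Let $(a,\sigma)$ correspond to $u_\varepsilon$. By (2.6), $\Xi_\varepsilon$ has at most $C/\gamma$ points. For small $\varepsilon$, each of them is an $\varepsilon$-site with $u^*=0$.

**First a priori estimate.** Define $\theta$ by (6.2) near each site, and put $\theta=1$ elsewhere. Then $\theta u_\varepsilon=0$, and (5.3) gives $[\theta]\le C$ and $\|\nabla\theta\|_4\to0$. By Lemma 3.2,

$$\|a\theta^2\|_2+\|\sigma\theta^2\|_{\mathcal W}+\|\theta\nabla\sigma\|_4\le C.\tag{7.1}$$

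Let $I:=\bigcup_\xi P_{r_\varepsilon}(\xi)$, $O:=Q\setminus I$ and $\mathbf v:=\mathbf 1_O\nabla\sigma$. Then $|I|\to0$, $\theta=1$ on $O$, and $\|\mathbf v\|_4\le C$. Equation (3.1) becomes

$$\partial_tA-\Delta A+\chi\operatorname{div}(A\mathbf v)=A-a^2\mathbf 1_O+f+\operatorname{div}\mathbf k,\tag{7.2}$$

where now $f:=f^\theta-a^2\theta^4\mathbf 1_I$ and $\mathbf k:=-2a\nabla\theta^4-\chi A\nabla\sigma\mathbf 1_I$. By (5.1) and (7.1), $\|\mathbf k\|_{4/3}\to0$. By (5.1), (5.3) and (5.4), uniformly in $\xi$,

$$\int_{P_{r_\varepsilon}(\xi)}(|f|+|f^\theta|)\le C\gamma,\qquad\int_{P_{r_\varepsilon}(\xi)}f=M^{\rm eff}_\xi+o(\gamma).$$

Pass to a subsequence along which $f\rightharpoonup u$ and $\sum E_\varepsilon(M_\xi)\delta_\xi\rightharpoonup\bar u$. Proposition 5.1 and the bound $E_\varepsilon\le\gamma$ give $0\le u\le\bar u\le u_{\max}$, with $u=\bar u$ for regular injections. It remains to show that no further mass is lost between the sites.

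**Second a priori estimate.** Let $Y:=G|f^\theta|$. On $O$ we have

$$Y\le C\gamma\sum_\xi\rho(\cdot-\xi)^{-2}.$$

Put $R:=d\gamma^{1/4}$. At a point outside $P_R(\xi)$, the term belonging to $\xi$ is at most $C\int_{P_R(\xi)}\rho(\cdot-\xi')^{-2}d\xi'$. These terms have a bounded sum, because the balls are disjoint. Each point lies in at most one of the balls. Hence

$$Y\le C+Y'\ \text{ on }O,\qquad\|Y'\|_{L^2(O)}^2\le\frac C\gamma\,\gamma^2|\ln r_\varepsilon|\to0 .\tag{7.3}$$

Let $g\in L^2(Q)$ be nonnegative and vanish in $I$. Solve

$$-\partial_t\zeta-\Delta\zeta-\chi\mathbf v\cdot\nabla\zeta=g,\qquad\partial_{\boldsymbol n}\zeta=0,\qquad\zeta(T)=0 .$$

Then $\zeta\ge0$. We test by $\zeta$ and by $-\Delta\zeta$, and apply Gronwall's lemma with the integrable weight $1+\|\mathbf v(t)\|_{L^4(\Omega)}^4$. This gives $\|\zeta\|_{\mathcal V}\le C\|g\|_{4/3}$ and $\|\nabla\zeta\|_4\le C\|g\|_2$.

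Now test the equation for $A-Y$ by $\zeta$ and discard the nonpositive sources:

$$\int_Q(A-Y)g\le\int_\Omega a_0\zeta(0)+\int_QA\zeta+\int_Q(\chi Y\mathbf v-\mathbf k)\cdot\nabla\zeta .$$

By (7.1) and (7.3), uniformly in $g$,

$$\int_Oag\le C\|g\|_{4/3}+o(1)\|g\|_2 .\tag{7.4}$$

For measurable $S\subset O$, the choice $g=a\mathbf 1_S$ gives $\|a\|_{L^2(S)}\le C|S|^{1/4}+o(1)$. So the sequence $a^2\mathbf 1_O$ is equi-integrable.

**Passage to the limit.** The map $(f,\mathbf k)\mapsto G(f+\operatorname{div}\mathbf k)$ is compact from $L^1\times L^{4/3}$ to $L^{3/2}(Q)$. This follows by duality, since $W^{2,1}_3(Q)$ embeds compactly in $C^0(\overline Q)\cap L^4(0,T;W^{1,4}(\Omega))$. By (7.1) and (7.2), we may therefore assume that $A\to\hat a$ in $L^{3/2}(Q)$ and $\sigma\theta^2\rightharpoonup\hat\sigma$ in $\mathcal W$.

Since $|I|\to0$, we have $\sigma\to\hat\sigma$ in $L^2(Q)$. Vitali's theorem gives $a\mathbf 1_O\to\hat a$ in $L^2(Q)$, and (7.4) gives $\hat a\in L^4(Q)$.

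We can now pass to the limit in (7.2), noting that $A\mathbf v=a\mathbf 1_O\nabla(\sigma\theta^2)$. We obtain (1.2) with the control $u$, in the very weak sense. Since $\hat a^2$ and $\hat a\nabla\hat\sigma$ belong to $L^2(Q)$, we have in fact $\hat a\in H^1(0,T;V^*)\cap L^2(0,T;V)$. The functions $(\partial_t-\Delta)(\sigma\theta^2)$ are bounded in $L^2(Q)$ and agree on $O$ with the right-hand side of (1.4). Thus $(\hat a,\hat\sigma)$ also solves (1.4). Its initial value is $(a_0,\sigma_0)$, and $\hat a\ge0$, $0\le\hat\sigma\le1$.

**Identification of the limit.** Now let $(a^*,\sigma^*)$ be the strong solution for the control $u$. The differences $\alpha:=\hat a-a^*$ and $z:=\hat\sigma-\sigma^*$ solve (4.1) with $h=0$. Test these equations by $\alpha$ and $z-\Delta z$, and use

$$\|\hat a\nabla z\|^2\le C\|\hat a\|_{L^4(\Omega)}^2\|z\|_V\|z\|_W.$$

As in [5, Section 4], we obtain

$$\frac d{dt}\big(\|\alpha\|^2+\|z\|_V^2\big)\le C\big(1+\|\hat a\|_{L^4(\Omega)}^4\big)\big(\|\alpha\|^2+\|z\|_V^2\big).$$

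Hence $\hat\sigma=\sigma^*$. Lemma 3.3, with reference control $u$, gives $\varphi_{u_\varepsilon}\to\varphi_u$ uniformly. This proves (i).

**Recovery of admissible controls.** For a continuous $g\ge0$ on $\overline Q$, take constant injections with doses $M_\xi=\gamma g(\xi)$. By (2.6) and (i),

$$\int_Qu_\varepsilon\to\int_Qu_{\max}g,\qquad\varphi_{u_\varepsilon}\to\varphi_{u_g},\qquad u_g:=\frac{u_{\max}\,g}{1+g}.$$

Given $u\in\mathcal U_{\rm ad}$, truncate $u/(u_{\max}-u)$ and approximate the truncations in $L^1(Q)$ by continuous functions. This produces $g_k\ge0$ such that

$$u_{g_k}\to u\ \text{ in }L^2(Q),\qquad\int_Qu_{\max}g_k\to\int_Q\frac{u_{\max}u}{u_{\max}-u}.$$

By the continuous dependence recalled in Section 2 and Lemma 3.3, $\varphi_{u_{g_k}}\to\varphi_u$ uniformly. A diagonal argument proves (ii). It also shows that the upper limit of the infima on the left of (2.7) is at most the infimum on the right.

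**The lower bound.** Take almost minimizers $u_\varepsilon$ along a sequence realizing the lower limit, and apply (i). Then $\mathcal J(u_\varepsilon)\to\mathcal J(u)$ for some $u\in\mathcal U_{\rm ad}$. This settles the case $b_3=0$.

If $b_3>0$, comparison with the zero control bounds the total doses. We may assume that $\sum M_\xi\delta_\xi$ converges to a measure, and we call $v$ the density of its absolutely continuous part. For every $\tau\in[0,1]$,

$$E_\varepsilon(M)\le(1-\tau)^2M+\tau^2\gamma.$$

It follows that $u\le\bar u\le(1-\tau)^2v+\tau^2u_{\max}$ a.e. Minimizing over rational $\tau$ gives $u\le u_{\max}v/(u_{\max}+v)$ wherever $u_{\max}>0$. Therefore

$$\int_Q\frac{u_{\max}u}{u_{\max}-u}\le\int_Qv\le\lim\int_Qu_\varepsilon .$$

This proves (2.7) and shows that $u$ attains the minimum. ∎

## References

[1] A. Agosti, A. Signori, Analysis of a multi-species Cahn–Hilliard–Keller–Segel tumor growth model with chemotaxis and angiogenesis, arXiv:2311.13470.

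[2] P. Baras, M. Pierre, Problèmes paraboliques semi-linéaires avec données mesures, *Applicable Anal.* 18 (1984), 111–149.

[3] H. Brezis, A. Friedman, Nonlinear parabolic equations involving measures as initial conditions, *J. Math. Pures Appl.* 62 (1983), 73–97.

[4] D. Cioranescu, F. Murat, Un terme étrange venu d'ailleurs, in *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II, Pitman, 1982.

[5] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Solvability and optimal control of a multi-species Cahn–Hilliard–Keller–Segel tumor growth model, arXiv preprint, July 2024.

[6] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[7] J.-F. Delmas, J.-S. Dhersin, Characterization of G-regularity for super-Brownian motion and consequences for parabolic partial differential equations, *Ann. Probab.* 27 (1999), 731–750.

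[8] A. Gmira, L. Véron, Large time behaviour of the solutions of a semilinear parabolic equation in $\mathbb R^N$, *J. Differential Equations* 53 (1984), 258–276.

[9] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[10] J. Lankeit, Immediate smoothing and global solutions for initial data in $L^1\times W^{1,2}$ in a Keller–Segel system with logistic terms in 2D, arXiv:2003.02644.

[11] J.-F. Le Gall, A lemma on super-Brownian motion with some applications, in *The Dynkin Festschrift*, Birkhäuser, 1994.

[12] M. Marcus, A. C. Ponce, Reduced limits for nonlinear equations with measures, *J. Funct. Anal.* 258 (2010), 2316–2372.

[13] M. Marcus, L. Véron, Capacitary estimates of solutions of semilinear parabolic equations, *Calc. Var. Partial Differential Equations* 48 (2013), 131–183.

[14] A. C. Ponce, N. Wilmet, Optimal control of nonlinear elliptic problems with sparsity, arXiv:1712.06159.

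[15] Y. Tao, Boundedness in a chemotaxis model with oxygen consumption by bacteria, *J. Math. Anal. Appl.* 381 (2011), 521–529.

[16] M. Winkler, How strong singularities can be regularized by logistic degradation in the Keller–Segel system?, *Ann. Mat. Pura Appl.* 198 (2019), 1615–1637.
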